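\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inter}{int}

\title{The Price of Efficiency in Distorted Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Distorted Linear Bandits (DLB), the problem to which Cohen, Kaplan, Koren and Mansour reduce online MDPs with aggregate bandit feedback. Their efficient algorithm accesses a $d$-dimensional decision set through a $\vartheta$-self-concordant barrier, and pays $\wt O(d\vartheta\sqrt{BT})$ for a distortion budget $B$ over $T$ rounds. We show that the coefficient $d\vartheta$ can be improved to its square root and no further. For $\vartheta\le d$ and losses bounded by $H$, the optimal regret with polynomially many calls to the barrier is
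\[
\wt\Theta\big(\min\{HT,\ dH\sqrt T+\sqrt{d\vartheta BT}\}\big).
\]
Without a limit on computation the coefficient is $\sqrt d$, so efficiency costs a factor of $\sqrt\vartheta$.

The lower bound rests on a barrier that hides a spike of length $\Omega(\sqrt\vartheta)$ on the unit ball. It also shows that oracle-efficient algorithms for misspecified linear bandits must amplify the misspecification by $\wt\Omega(d)$, whereas the statistical optimum is $\sqrt d$. The matching algorithm is mirror descent with a Gaussian perturbation of the dual iterate.
\end{abstract}

\section{Introduction}

In linear bandits, a learner repeatedly picks a point of a convex set $\cS\subset\R^d$ and observes its loss under an unknown linear function. \citet{ckkm} introduced a variant, \emph{Distorted Linear Bandits} (DLB), in which an adversary moves the chosen point before it is played. The learner sees the point that was played and its loss, and a budget $B$ limits the sum of the squared displacements. The model describes a learner who plans with an inaccurate model of her environment. It led to the first $\sqrt K$ regret bound over $K$ episodes for adversarial MDPs with unknown dynamics and aggregate feedback.

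\citet{ckkm} give two algorithms for DLB. One runs exponential weights on a net of $\cS$ and takes exponential time. The other is efficient: it touches $\cS$ only through a $\vartheta$-self-concordant barrier, and has regret
\begin{equation}\label{eq:old}
\wt O\big(dH\sqrt{\vartheta T}+d\vartheta\sqrt{BT}\big).
\end{equation}
We ask how far \eqref{eq:old} can be improved with this kind of access. The parameter $\vartheta$ depends on how the set is presented, so one might expect a better algorithm to remove it. This is true of the first term. In the second term the best coefficient is $\sqrt{d\vartheta}$, and beating it by more than logarithmic factors takes $e^{d/\vartheta}$ calls to the barrier.

Our hard set is a unit ball with a spike in a random direction $w$, along which the loss decreases. On the ball, a learner who does not know $w$ sees only about a $1/\sqrt d$ fraction of this slope, and a small distortion erases it. A comparator at the tip of the spike gains the full slope times the length of the spike. There are two obstacles to making this work. First, a barrier reveals much more than a membership oracle, since its derivatives at one point constrain the whole set. We construct a $\vartheta$-self-concordant barrier that equals $-\vartheta\log(1-\|x\|^2)$ on almost all of the ball, although its domain has a spike of length $\Omega(\sqrt\vartheta)$. Second, the learner sees the distorted action and its exact loss, so the distortion could itself reveal $w$. We use five extra coordinates to make the law of the feedback exactly independent of the erased signal.

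For the upper bound, we replace exploration on the Dikin ellipsoid by a Gaussian perturbation of the dual iterate, whose covariance minimizes a log-determinant potential. This explores every direction, including hidden ones, as well as the lower bound permits.

\subsection{Summary of Contributions}

\begin{itemize}
\item Every DLB algorithm with $N$ oracle calls pays $\wt\Omega(\sqrt{d\min\{\vartheta,d/\log N\}BT})$ for distortion, up to the trivial cap $HT$ (Theorem~\ref{thm:lower}). The oracle may also answer membership, separation and linear optimization queries.
\item A polynomial-time algorithm has regret $\wt O(dH\sqrt T+\sqrt{d\min\{\vartheta,d\}BT})$ without knowing $B$ (Theorem~\ref{thm:upper}). This improves both terms of \eqref{eq:old}, and is optimal up to logarithmic factors.
\item The same coefficient is optimal for misspecified linear bandits, even with a fixed loss function and no noise (Corollary~\ref{cor:mis}).
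\end{itemize}

Section~\ref{sec:setup} states the results. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:alg} gives the algorithms. The lower bound counts oracle calls and needs no complexity assumption. It does not assert hardness for explicitly given polytopes, such as the occupancy polytope of a tabular MDP.

\subsection{Additional Related Work}

The tabular MDP bound of \citet{ckkm} was improved by \citet{lm}, who use policy optimization and bypass DLB. Reductions to linear bandits remain in use beyond the tabular case. For linear MDPs with aggregate feedback, \citet{lwz} run a robust linear bandit algorithm over a set that is available only through an approximate oracle.

In linear bandits with misspecification $\delta$, the statistically optimal overhead is $\wt\Theta(\sqrt d\,\delta T)$, for stochastic losses \citep{du,lsw} and for adversarial ones \citep{ltww}. For adversarial losses and known $\delta$, \citet{vemow} obtain $\wt O(d\sqrt T+d\delta T)$ in polynomial time using continuous exponential weights. Their rate corresponds to the endpoint $\vartheta=d$ of our upper bound, and our lower bound shows that it cannot be improved with oracle access. We know of no earlier lower bound above $\sqrt d\,\delta T$. A coefficient $d$ does arise for a different measure, the total absolute corruption of the played actions \citep{bog,digu}. That bound is statistical and has no analogue for $\sqrt{BT}$, by Proposition~\ref{prop:ineff}.

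Barrier methods for linear bandits originate with \citet{ahr}. Without distortion, $\wt O(d\sqrt T)$ regret was already attainable in polynomial time \citep{hk}. Exploration by perturbing the cumulative loss is studied by \citet{levy} and, with an adaptive Gaussian perturbation, by \citet{wei}. Our rule for the covariance is an analogue of the $\ell$-position in convex geometry \citep{ftj}. We cancel bias by shrinking the dual iterate, as do \citet{vemow} and \citet{lwz}; this plays the role of the increasing learning rates in \citet{ckkm}.

Hiding a spike on a ball from a membership or optimization oracle is classical; see \citet{brieden}. The new ingredient here is a barrier that keeps the spike hidden, with the optimal relation between its parameter and the length of the spike. Our masking of the feedback is a form of dithering \citep{dither}.

\section{Preliminaries}

\paragraph{Notation.}
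We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $g$ denotes a standard Gaussian vector in $\R^d$. If $Z$ is Gaussian with any mean and with variance $v^2$, then $\E|Z|\ge\sqrt{2/\pi}\,v$.

\paragraph{Self-concordant Barriers.}
Let $\cS\subset\R^d$ be compact and convex with nonempty interior, and let $\vartheta\ge1$. A convex $C^3$ function $R:\inter\cS\to\R$ is a \emph{$\vartheta$-self-concordant barrier} if it tends to infinity at the boundary and, along every line, satisfies $|R'''|\le2(R'')^{3/2}$ and $(R')^2\le\vartheta R''$. Its Hessian is positive definite and defines the norm $\|h\|_y=\sqrt{h\T\nabla^2R(y)h}$. We use three standard facts \citep[Sections 4.1--4.2]{nesterov}. For $y,y'\in\inter\cS$ and $u\in\cS$,
\begin{align}
&\|h\|_y\le1\ \Longrightarrow\ y+h\in\cS,\label{eq:dikin}\\
&\nabla R(y)\cdot(u-y)\le\vartheta,\label{eq:semi}\\
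&(\nabla R(y')-\nabla R(y))\cdot(y'-y)\ge\frac{\|y'-y\|_y^2}{1+\|y'-y\|_y}.\label{eq:mono}
\end{align}

\paragraph{The Conjugate.}
Let $R^*(\mu)=\max_y\{\mu\cdot y-R(y)\}$. The map $\nabla R^*:\R^d\to\inter\cS$ is the inverse of $\nabla R$, and $\nabla^2R^*(\mu)=\nabla^2R(y)^{-1}$ for $y=\nabla R^*(\mu)$. This Hessian is bounded, by \eqref{eq:dikin}. The following lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $\mu\in\R^d$, $y=\nabla R^*(\mu)$ and $u\in\cS$.
\begin{enumerate}
\item[(i)] The number $X_u=\vartheta+\mu\cdot(y-u)$ is nonnegative, and $\|u-y\|_y\le3\vartheta+X_u$.
\item[(ii)] For $0<\zeta\le1$, we have $R^*(\zeta\mu)\le R^*(\mu)-(1-\zeta)\mu\cdot u+\vartheta\log(1/\zeta)$.
\end{enumerate}
\end{lemma}

\section{Setup and Overview of Results}\label{sec:setup}

\subsection{Distorted Linear Bandits with a Barrier Oracle}

We use the protocol of \citet{ckkm}. All points of $\cS$ have $\ell_1$-norm at most $H$. An adversary fixes in advance the losses $\ell_t\in[-1,1]^d$ and vectors $\epsilon_t\in[0,\beta]^d$. In round $t=1,\dots,T$:
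\begin{enumerate}
\item[(i)] The learner chooses $y_t\in\cS$.
\item[(ii)] The adversary replaces it by $z_t$, where $\|z_t\|_1\le H$ and $\|z_t-y_t\|_1\le\min\{|z_t\cdot\epsilon_t|,|y_t\cdot\epsilon_t|\}$.
\item[(iii)] A vector $\hat z_t$ with $\|\hat z_t\|_1\le H$ is drawn. Its law is arbitrary, except that its mean given everything so far is $z_t$.
\item[(iv)] The learner incurs $\ell_t\cdot\hat z_t$, and is shown this number, $\hat z_t$ and $\epsilon_t$.
\end{enumerate}
An instance has \emph{budget} $B$ if $\sum_t(\hat z_t\cdot\epsilon_t)^2\le B$ almost surely. The regret is
\[
\Reg=\sum_{t=1}^T\ell_t\cdot\hat z_t-\min_{y\in\cS}\sum_{t=1}^T\ell_t\cdot y .
\]

The set $\cS$ and a $\vartheta$-self-concordant barrier $R$ for it are part of the instance. The learner knows $d,\vartheta,H,T,B$, and accesses $(\cS,R)$ through a \emph{barrier oracle}. On input $v\in\R^d$, the oracle reports whether $v\in\cS$. It returns $R(v),\nabla R(v),\nabla^2R(v)$ if $v\in\inter\cS$, and a separating hyperplane otherwise. It also returns $(\nabla R)^{-1}(v)$ and a maximizer of $v\cdot y$ over $\cS$. The efficient algorithm of \citet{ckkm} makes $O(1)$ such calls per round.

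Our main result applies to randomized learners with unlimited computation between calls.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds. Let $d\ge6$, $\vartheta\ge1$, $T,N\ge2$ and $0\le B\le H^2T$. For every learner that makes at most $N$ oracle calls, there is an instance with budget $B$ and $\beta\le2$ on which
\[
\E[\Reg]\ge c\min\left\{HT,\ \frac{dH\sqrt T+\sqrt{d\min\{\vartheta,\,d/\log N\}\,BT}}{\sqrt{\log T}}\right\}.
\]
\end{theorem}

The next theorem matches it. As in \citet{ckkm}, we work with exact real arithmetic and sampling.

\begin{theorem}\label{thm:upper}
There is an algorithm that uses $\mathrm{poly}(d,\vartheta,T)$ oracle calls and operations, does not use $B$ or $\beta$, and on every instance with budget $B$ and $T\ge2$ has
\[
\E[\Reg]=O\Big(dH\sqrt{T\log T}+\sqrt{d\min\{\vartheta,d\}\,BT}\,\log T\Big).
\]
\end{theorem}

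A learner who is given $\cS$ and unlimited time attains $\wt O(dH\sqrt T+\sqrt{dBT})$ (Proposition~\ref{prop:ineff}). For $\vartheta\le d$, efficiency therefore multiplies the cost of distortion by $\wt\Theta(\sqrt\vartheta)$.

\subsection{Misspecified Linear Bandits}

In the simplest misspecified problem, the learner plays $y_t\in\cS$ and observes $f(y_t)$ for a fixed function $f$. There is a vector $\ell$ with $|\ell\cdot y|\le1$ and $|f(y)-\ell\cdot y|\le\delta$ on $\cS$, where $\delta\le1$ is known. The regret is $\sum_tf(y_t)-T\inf_{\cS}f$.

\begin{corollary}\label{cor:mis}
Let $T,N\ge2$ and $d\ge100\log(48T)$. Every learner with at most $N$ oracle calls has worst-case expected regret
\[
\Omega\Big(T\min\Big\{1,\ \delta\sqrt{d\min\{\vartheta,d/\log N\}/\log T}\Big\}\Big).
\]
Expected regret $\wt O(d\sqrt T+\sqrt{d\min\{\vartheta,d\}}\,\delta T)$ is attainable in polynomial time.
\end{corollary}

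For a learner who uses only membership, separation and linear optimization, we may take $\vartheta=d$. When $N$ and $T$ are polynomial in $d$, a misspecification of order $(\log d)/d$ then forces linear regret.

\section{Lower Bound for Distorted Linear Bandits}\label{sec:lower}

\subsection{The Hard Instances}

By scaling we take $H=1$. We assume here that $B>0$, and set
\[
n=d-5,\qquad \delta=\sqrt{B/T}\le1,\qquad \theta=\sqrt{2\log(48T)/n},
\]
\[
M=\max\Big\{1,\ \min\Big\{\frac{\sqrt\vartheta}2,\sqrt{\frac{n}{2\log(96N)}}\Big\}\Big\},\qquad
\Delta=\min\Big\{1,\frac{\delta M}{4\theta}\Big\}.
\]
The coordinates $0,\dots,4$ are called \emph{auxiliary}, with basis vectors $e_0,\dots,e_4$. We write $y'$ for $y$ with its auxiliary coordinates set to zero. The hidden unit vector $w$ vanishes on the auxiliary coordinates, and its other entries are independent and uniform in $\{\pm1/\sqrt n\}$.

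\paragraph{The set.}
Define an even function $\Psi$ by
\[
\Psi(0)=\Psi'(0)=0,\qquad \Psi''(t)=\frac{2}{1+(|t|-1)_+^2}.
\]
It equals $t^2$ on $[-1,1]$ and grows linearly at infinity. Let
\[
q_w(x)=\|x\|^2-(w\cdot x)^2+\frac{\Psi(M\,w\cdot x)}{M^2},\qquad
\cK_w=\{x:q_w(x)\le1\},\qquad R_w=-\vartheta\log(1-q_w).
\]
For $w=0$ these formulas give the unit ball $\cK_0$ and its barrier $R_0$. The decision set $\cS_w$ is the image of $\cK_w$ under the map
\[
x\mapsto y=\tfrac12e_0+\Lambda x .
\]
Here $\Lambda$ is diagonal, with entries $\delta/10$ on the auxiliary coordinates and $1/(8M\sqrt n)$ on the others. The barrier of $\cS_w$ is $R_w(x)$. The map does not depend on $w$, and $x_t$ will denote the preimage of the action $y_t$.

\paragraph{The losses.}
Let $U_1,\dots,U_T$ be independent and uniform in $[-1,1)$. For $j=1,\dots,4$, let $\xi_{t,j}\in[-1,1)$ be congruent to $U_t+j/2$ modulo $2$. Set
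\[
\ell_t=e_0+\sum_{j=1}^4\xi_{t,j}e_j-\Delta\sqrt n\,w,\qquad \epsilon_t=2\delta e_0 .
\]

\paragraph{The distortion.}
The \emph{signal} of round $t$ is $a_t=\ell_t\cdot y_t'=-\Delta\,(w\cdot x_t)/(8M)$. Let $\varphi(v)=(1-2|v|)_+$. If $|a_t|\le\delta/32$, the round is \emph{masked}: we draw $(j,s)\in\{1,\dots,4\}\times\{\pm1\}$ with probability $\frac12\varphi(4a_t+s\xi_{t,j})$, put
\[
\hat z_t=\tfrac12e_0+\tfrac s4e_j+y_t',
\]
and let $z_t$ be the mean of this draw. Otherwise $\hat z_t=z_t=\frac12e_0+y_t'$.

\subsection{Analysis via a Hidden Spike}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Lemmas~\ref{lem:barrier}--\ref{lem:mask} below. First we check that every value of $(w,U_1,\dots,U_T)$ gives a valid instance. By Lemma~\ref{lem:barrier}, $R_w$ is a $\vartheta$-self-concordant barrier. By the same lemma, for $x\in\cK_w$ the auxiliary part of $x$ has norm at most $1$, and $\|x'\|\le2M$. Hence every $y\in\cS_w$ satisfies
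\[
\|y'\|_1\le\tfrac14,\qquad \|y-y'-\tfrac12e_0\|_1\le\sqrt5\,\delta/10\le\delta/4 .
\]
So $y_t,z_t,\hat z_t$ all have $\ell_1$-norm at most $1$. We have $\hat z_t\cdot\epsilon_t=z_t\cdot\epsilon_t=\delta$ and $y_t\cdot\epsilon_t\ge\delta/2$, so the budget is $B$. By Lemma~\ref{lem:mask}(i), $\|z_t-y_t\|_1\le\delta/4+8\cdot\delta/32=\delta/2$, as required. The same checks apply to $w=0$.

Call the interaction with $w=0$ the \emph{null run}. In it all rounds are masked, and $\|x_t\|\le1$. Draw $w$ independently of the null run. Call a vector $v$ \emph{quiet} if $|w\cdot v|\le\|v\|/M$. In the coordinates $x$, an oracle call at $v$ concerns two vectors: the point $\Lambda^{-1}(v-\frac12e_0)$ and the direction $\Lambda v$. Say that a run \emph{exposes} $w$ when one of these vectors is not quiet, or when an action has $|w\cdot x_t|>\theta$.

Hoeffding's inequality gives $\Pr[|w\cdot v|>r\|v\|]\le2e^{-nr^2/2}$ for fixed $v$. If $M>1$, the null run therefore exposes $w$ with probability at most
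\begin{equation}\label{eq:expose}
4Ne^{-n/(2M^2)}+2Te^{-n\theta^2/2}\le\tfrac1{24}+\tfrac1{24}=\tfrac1{12}.
\end{equation}
If $M=1$, every vector is quiet and only the second term is needed.

Now compare the null run with the run on $\cS_w$. Until $w$ is exposed, the oracle answers agree, by Lemma~\ref{lem:quiet}. Until then all rounds are also masked, since $|a_t|\le\Delta\theta/(8M)\le\delta/32$. The feedback in a masked round is determined by $y_t$, the pair $(j,s)$, and the loss
\[
\ell_t\cdot\hat z_t=\tfrac12+\tfrac14(4a_t+s\xi_{t,j}).
\]
As $U_t$ is independent of $w$, $y_t$ and the past, Lemma~\ref{lem:mask}(ii) shows that the law of this feedback does not depend on $a_t$. The two runs can thus be coupled to agree until $w$ is exposed. In particular, with probability at least $11/12$ all rounds on $\cS_w$ are masked.

The conditional expected loss of a masked round is $\frac12$. The loss of any other round is $\frac12+a_t\ge\frac12-\Delta/8$, because $|w\cdot x_t|\le M$. So the learner's expected total loss is at least $T(\frac12-\Delta/96)$. The image of the point $(M/6)w\in\cK_w$ has loss $\frac12-\Delta/48$ in every round. Therefore, on average over the instance, and hence for some fixed instance,
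\[
\E[\Reg]\ge\frac{\Delta T}{96}
=\Omega\Big(\min\Big\{T,\ M\sqrt{dBT/\log T}\Big\}\Big).
\]
Since $M^2=\Omega(\min\{\vartheta,d/\log N\})$, this gives the term involving $B$. Lemma~\ref{lem:nodist} in Appendix~\ref{app:nodist} gives the other term, with no distortion at all. The larger of the two bounds implies the theorem.
\end{proof}

The first lemma shows that a parameter of $\vartheta$ pays for a spike of length $\Omega(\sqrt\vartheta)$.

\begin{lemma}\label{lem:barrier}
Let $w$ be a unit vector, and let $M=1$ or $1<M\le\sqrt\vartheta/2$. Then $R_w$ is a $\vartheta$-self-concordant barrier for $\cK_w$. Moreover $(M/6)w\in\cK_w$, and every $x\in\cK_w$ satisfies $|w\cdot x|\le M$ and $\|x-(w\cdot x)w\|\le1$.
\end{lemma}

\begin{proof}
The function $\Psi$ is $C^3$ and strictly convex, and $|\Psi'|\le2+\pi$. Hence $2|t|-1\le\Psi(t)\le6|t|$. The upper bound gives $q_w((M/6)w)\le1$. On $\cK_w$, the lower bound gives $|w\cdot x|\le(M^2+1)/(2M)\le M$, and $\Psi\ge0$ gives $\|x-(w\cdot x)w\|\le1$.

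Writing $p=(|t|-1)_+$, we have
\[
|\Psi'''(t)|=\frac{4p}{(1+p^2)^2}\le\frac{4}{(1+p^2)^{3/2}}=\sqrt2\,\Psi''(t)^{3/2}.
\]
Let $q$ be the restriction of $q_w$ to a line with direction $h$. Then $q''\ge\Psi''\,(w\cdot h)^2$ and $q'''=M\Psi'''\,(w\cdot h)^3$, so $|q'''|\le\sqrt2M(q'')^{3/2}$. At an interior point, put $a=q'/(1-q)$ and $b=q''/(1-q)\ge0$. Then
\[
R_w'=\vartheta a,\qquad R_w''=\vartheta(a^2+b),\qquad R_w'''=\vartheta\Big(2a^3+3ab+\frac{q'''}{1-q}\Big).
\]
This gives $(R_w')^2\le\vartheta R_w''$. Expanding both sides shows $(2a^3+3ab)^2\le4(a^2+b)^3$. Since $0<1-q\le1$, we also have $|q'''|/(1-q)\le\sqrt2Mb^{3/2}$. Thus
\[
|R_w'''|\le\frac{2+\sqrt2M}{\sqrt\vartheta}\,(R_w'')^{3/2}.
\]
If $1<M\le\sqrt\vartheta/2$, then $\vartheta>4$ and the coefficient is less than $2$. If $M=1$, then $\cK_w$ is the unit ball and $q'''=0$ on it, so the coefficient can be replaced by $2/\sqrt\vartheta\le2$.
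\end{proof}

The next lemma shows that quiet queries cannot tell $\cK_w$ from the ball. To separate a point $v$ from $\cK_w$, we let the oracle return the tangent hyperplane at the boundary point on the segment $[0,v]$.

\begin{lemma}\label{lem:quiet}
If $|w\cdot v|\le\|v\|/M$, the oracles of $(\cK_w,R_w)$ and $(\cK_0,R_0)$ give the same answers on $v$.
\end{lemma}

\begin{proof}
The functions $q_w$ and $q_0$ agree, together with their first two derivatives, on the slab $|w\cdot x|\le1/M$. This settles $v=0$. Otherwise let $\bar v=v/\|v\|$, so that the segment $[0,\bar v]$ lies in the slab. Then $\bar v$ is a boundary point of both sets, with outer normal $\bar v$, and the barriers and their derivatives agree on $[0,\bar v)$. So the membership, barrier and separation answers agree. Both sets are strictly convex, so $\bar v$ is the unique maximizer of $v\cdot x$ in each. Finally, $(\nabla R_0)^{-1}(v)$ lies on $[0,\bar v)$, where $\nabla R_w=\nabla R_0$. It therefore equals $(\nabla R_w)^{-1}(v)$.
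\end{proof}

The last lemma erases a signal $a$ with a distortion of size $O(|a|)$.

\begin{lemma}\label{lem:mask}
Let $U$ and $\xi_1,\dots,\xi_4$ be as above, and let $|a|\le1/8$. For every $U$, the numbers $\frac12\varphi(4a+s\xi_j)$ form a probability distribution on the pairs $(j,s)$. Under it:
\begin{enumerate}
\item[(i)] For every $U$, we have $\|\E[\frac s4e_j\mid U]\|_1\le8|a|$.
\item[(ii)] When $U$ is uniform, $(j,s)$ is uniform, and $V=4a+s\xi_j$ is independent of $(j,s)$ with density $2\varphi$. In particular $\E V=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_{k\in\mathbb Z}\varphi(v+k/2)=1$ for every $v$. For fixed $s$, the four numbers $s\xi_j$ are distinct points of one coset of $\frac12\mathbb Z$, and include all its points in $(-1,1)$. Since $\varphi(4a+v)=0$ for $|v|\ge1$, we get $\sum_j\varphi(4a+s\xi_j)=1$.

As $\varphi$ is even, coordinate $j$ of the mean in (i) is $\frac18(\varphi(\xi_j+4a)-\varphi(\xi_j-4a))$. As $\varphi$ is $2$-Lipschitz, this is at most $2|a|$ in absolute value.

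For (ii), fix $(j,s)$. Before the selection, $4a+s\xi_j$ is uniform on an interval of length $2$ that contains $(-\frac12,\frac12)$. So the joint density of selecting $(j,s)$ and having $V=v$ is $\frac12\cdot\frac12\varphi(v)=\frac18\cdot2\varphi(v)$.
\end{proof}

\section{Algorithms for Distorted Linear Bandits}\label{sec:alg}

Our algorithms use only the two numbers $o_t=\ell_t\cdot\hat z_t$ and $b_t=|\hat z_t\cdot\epsilon_t|$. Let $\E_t$ denote expectation given everything before $y_t$ is sampled. By the protocol and Jensen's inequality,
\begin{equation}\label{eq:feedback}
|o_t|\le H,\qquad \max_{y\in\cS}|\ell_t\cdot y|\le H,\qquad
\big|\E_t[o_t\mid y_t]-\ell_t\cdot y_t\big|\le\E_t[b_t\mid y_t].
\end{equation}
The analysis uses nothing about the feedback beyond \eqref{eq:feedback} and $\sum_tb_t^2\le B$.

\subsection{Inefficient Approach via Optimism}

We first record what is possible without computational limits. The proof, in Appendix~\ref{app:ineff}, applies a known quadratic bonus to exponential weights; see \citet{zl} and \citet[Section 5.1]{ltww}.

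\begin{proposition}\label{prop:ineff}
A learner who is given $\cS$ and $B$ can ensure $\E[\Reg]=O(dH\sqrt{T\log T}+\sqrt{dBT})$ for $T\ge2$.
\end{proposition}

\subsection{Efficient Approach via Perturbed Mirror Descent}

Let $x^\circ=\nabla R^*(0)$. Conditions \eqref{eq:feedback} are invariant under linear changes of coordinates, so we may assume $\nabla^2R(x^\circ)=I$. By \eqref{eq:dikin} and Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:round}
\{h:\|h\|\le1\}\subseteq\cS-x^\circ\subseteq\{h:\|h\|\le4\vartheta\}.
\end{equation}
Let $\kappa=\vartheta/d$. For $\lambda\in\R^d$ and an invertible matrix $A$, define
\[
\Phi(\lambda,A)=\E R^*(\lambda+Ag)-\kappa\log|\det A|,\qquad \Phi(\lambda)=\inf_A\Phi(\lambda,A).
\]
For $y=\nabla R^*(\lambda+Ag)$, Gaussian integration by parts gives
\begin{equation}\label{eq:W}
W:=\kappa^{-1}\E[g\,y\T]A=\kappa^{-1}A\T\,\E[\nabla^2R(y)^{-1}]\,A .
\end{equation}
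The first-order condition for $A$ to minimize $\Phi(\lambda,\cdot)$ is $W=I$. We call $A$ \emph{balanced at $\lambda$} if $\|W-I\|_F\le1/T$. For $T\ge2$ this implies
\begin{equation}\label{eq:trace}
\tfrac12I\preceq W\preceq\tfrac32I,\qquad \E[Ag\cdot y]=\kappa\Tr W\le\tfrac32\vartheta .
\end{equation}
Appendix~\ref{app:impl} shows how to find a balanced matrix in polynomial time. Algorithm~\ref{alg} uses the parameters
\[
\sigma=\sqrt{(\log T)/T},\qquad \tau=\sqrt{2\log T},\qquad \omega=\min\{1,\sqrt\kappa\},\qquad L=2\vartheta T\log T .
\]
Note that $d\omega=\sqrt{d\min\{\vartheta,d\}}$.

\begin{algorithm}[ht]
\caption{Distorted Linear Bandits via Balanced Perturbations}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{init:} $\lambda_1=0$ and $\eta=\sigma\kappa/(2H)$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{find} a matrix $A_t$ that is balanced at $\lambda_t$.
\STATE \textbf{sample} $g_t\sim\mathcal N(0,I)$ and \textbf{play} $y_t=\nabla R^*(\lambda_t+A_tg_t)$.
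\STATE \textbf{observe} $o_t$ and $b_t$.
\STATE \textbf{set} $\hat\ell_t=\kappa^{-1}o_tA_tg_t$ and $\rho_t=\min\{\frac14,\ \frac{\sigma\omega}H(\tau b_t+\frac{4H}T)\}$.
\STATE \textbf{update} $\lambda_{t+1}$ to the projection of $(1-\rho_t)\lambda_t-\eta\hat\ell_t$ onto $\{\lambda:\|\lambda\|\le L\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:feedback}, $T\ge16$, and $\omega b_t\le H\sqrt T/(12\log T)$ for all $t$ almost surely. Then for every $y^\star\in\cS$, Algorithm~\ref{alg} satisfies
\[
\E\sum_{t=1}^T(o_t-\ell_t\cdot y^\star)=O\Big(dH\sqrt{T\log T}+d\omega\sqrt{\log T}\ \E\sum_{t=1}^Tb_t\Big).
\]
\end{theorem}

Theorem~\ref{thm:upper} follows from this and Appendix~\ref{app:impl}. Indeed, $b_t\le\sqrt B$ and $\sum_tb_t\le\sqrt{BT}$. If $T<16$ or $\omega\sqrt B>H\sqrt T/(12\log T)$, then the bound of Theorem~\ref{thm:upper} is $\Omega(HT)$ and holds trivially.

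The analysis measures how far $\lambda$ is from favoring a point $u\in\cS$ by the gap
\[
\Gamma_\lambda(u)=\max_{v\in\cS}\lambda\cdot(v-u)\ge0 .
\]
The bias of $\hat\ell_t$ at the comparator grows with this gap. Shrinking $\lambda_t$ earns a negative term proportional to the same gap.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We use Lemmas~\ref{lem:pot}--\ref{lem:bias} below. The assumptions give $\sigma\le\frac12$, $\sigma\omega\tau b_t/H\le\frac18$ and $4\sigma\omega/T\le\frac18$. So $\rho_t$ always equals the second term in its definition.

Take $u$ and $G$ from Lemma~\ref{lem:pot}. The function $G$ is convex, vanishes at $0$, and is nonnegative when $\|\lambda\|\ge L$. Hence the projection does not increase $G$, and
\[
G(\lambda_{t+1})\le\tfrac12G\big((1-2\rho_t)\lambda_t\big)+\tfrac12G\big(\lambda_t-2\eta\hat\ell_t\big).
\]
Write $\Gamma_t=\Gamma_{\lambda_t}(u)$. By \eqref{eq:shrink} and $-\log(1-2\rho_t)\le3\rho_t$,
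\[
G\big((1-2\rho_t)\lambda_t\big)\le G(\lambda_t)-2\rho_t\Gamma_t+6\vartheta\rho_t .
\]
Next, $2\eta\hat\ell_t=\sigma(o_t/H)A_tg_t$. So Lemma~\ref{lem:stab} gives a point $\tilde x_t\in\cS$, determined by $\lambda_t$ and $A_t$, with
\[
\E_tG\big(\lambda_t-2\eta\hat\ell_t\big)\le G(\lambda_t)-2\eta\,\E_t[\hat\ell_t]\cdot(\tilde x_t-u)+2\vartheta\sigma^2
\]
and $\Gamma_{\lambda_t}(\tilde x_t)\le2.5\vartheta$. By Lemmas~\ref{lem:explore} and~\ref{lem:bias},
\[
\eta\,\big|(\E_t\hat\ell_t-\ell_t)\cdot(\tilde x_t-u)\big|
\le\frac{\sigma}{2H}\cdot1.3\,\omega(13.5\vartheta+\Gamma_t)\Big(\tau\E_tb_t+\frac{4H}T\Big)
\le(9\vartheta+\Gamma_t)\,\E_t\rho_t .
\]
When we combine the last four displays, the terms $\Gamma_t\E_t\rho_t$ cancel:
\[
\eta\,\ell_t\cdot(\tilde x_t-u)\le G(\lambda_t)-\E_tG(\lambda_{t+1})+\vartheta\sigma^2+12\vartheta\,\E_t\rho_t .
\]
We sum over $t$, using $G(\lambda_1)=0$, $G\ge-2\vartheta\log T$ and $\vartheta/\eta=2dH/\sigma$. This gives
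\[
\E\sum_t\ell_t\cdot(\tilde x_t-u)\le6dH\sqrt{T\log T}+24d\omega\Big(\tau\,\E\sum_tb_t+4H\Big).
\]
Finally, $\E_to_t\le\ell_t\cdot\tilde x_t+\E_tb_t+H\sqrt d\,\sigma^2$ by \eqref{eq:feedback} and Lemma~\ref{lem:stab}, and $\ell_t\cdot(u-y^\star)\le4H/T$. These terms add at most $\E\sum_tb_t+H\sqrt d\log T+4H$.
\end{proof}

We begin the supporting lemmas with the basic properties of the potential.

\begin{lemma}\label{lem:pot}
The function $\Phi(\lambda)$ is finite and convex. For $v\in\cS$ and $0<\zeta\le1$,
\begin{equation}\label{eq:shrink}
\Phi(\zeta\lambda)\le\Phi(\lambda)-(1-\zeta)\lambda\cdot v+2\vartheta\log(1/\zeta).
\end{equation}
For every $y^\star\in\cS$ there is $u\in(1-\frac2T)y^\star+\frac2T\cS$ such that, for all $\lambda$,
\[
G(\lambda):=\Phi(\lambda)-\Phi(0)-\lambda\cdot u\ \ge\ \|\lambda\|/T-2\vartheta\log T .
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:sandwich}
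\tfrac12\|\mu\|-\vartheta\le R^*(\mu)-R^*(0)-\mu\cdot x^\circ\le4\vartheta\|\mu\| .
\end{equation}
The upper bound follows from $\nabla R^*\in\cS$ and \eqref{eq:round}. For the lower bound, apply Lemma~\ref{lem:basic}(ii) with $\zeta=\frac12$ and the point $x^\circ+\mu/\|\mu\|$, and use $R^*(\mu/2)\ge R^*(0)+\mu\cdot x^\circ/2$. Since $\E\|\lambda+Ag\|\ge\sqrt{2/\pi}\|A\|$ and $|\det A|\le\|A\|^d$, we obtain
\begin{equation}\label{eq:coercive}
\Phi(\lambda,A)-R^*(0)-\lambda\cdot x^\circ\ge\tfrac13\|A\|-\vartheta-\vartheta\log\|A\| .
\end{equation}
So $\Phi(\lambda)$ is finite. The value $\Phi(\lambda,A)$ depends on $A$ only through $AA\T$, so the infimum may be restricted to $A\succ0$. There $\Phi(\lambda,A)$ is jointly convex, and hence $\Phi(\lambda)$ is convex.

For \eqref{eq:shrink}, apply Lemma~\ref{lem:basic}(ii) to $\mu=\lambda+Ag$ inside $\Phi(\zeta\lambda,\zeta A)$. The determinant contributes another $\kappa d\log(1/\zeta)=\vartheta\log(1/\zeta)$. Now take the infimum over $A$.

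Let $\bar x$ be a subgradient of $\Phi$ at $0$. For all $\lambda$ we have $\lambda\cdot\bar x\le\Phi(\lambda)-\Phi(0)\le\max_{v\in\cS}\lambda\cdot v$, so $\bar x\in\cS$. Put $u=(1-\frac2T)y^\star+\frac1T(\bar x+x^\circ)$. For $\lambda\ne0$, define $v\in\cS$ by
\[
(1-\tfrac1T)v=(1-\tfrac2T)y^\star+\tfrac1T\big(x^\circ+\lambda/\|\lambda\|\big).
\]
The last claim follows from \eqref{eq:shrink} with this $v$ and $\zeta=1/T$, together with $\Phi(\lambda/T)\ge\Phi(0)+\lambda\cdot\bar x/T$.
\end{proof}

The next lemma is the source of the coefficient $\sqrt{d\vartheta}$.

\begin{lemma}\label{lem:explore}
If $A$ is balanced at $\lambda$, then for all $u,v\in\cS$,
\[
\|A\T(u-v)\|\le1.3\,\omega\,\big(11\vartheta+\Gamma_\lambda(u)+\Gamma_\lambda(v)\big).
\]
\end{lemma}

\begin{proof}
Let $h=u-v\neq0$, $\mu=\lambda+Ag$ and $y=\nabla R^*(\mu)$. Let $X_u,X_v\ge0$ be as in Lemma~\ref{lem:basic}. By \eqref{eq:trace},
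\[
\E X_u=\vartheta+\lambda\cdot(\E y-u)+\E[Ag\cdot y]\le2.5\vartheta+\Gamma_\lambda(u),
\]
and likewise for $v$. Write $D=11\vartheta+\Gamma_\lambda(u)+\Gamma_\lambda(v)$. The variable $X_v-X_u=\mu\cdot h$ is Gaussian with standard deviation $\|A\T h\|$, and its expected absolute value is at most $D$. Hence $\|A\T h\|\le\sqrt{\pi/2}\,D$.

Lemma~\ref{lem:basic}(i) also gives $\|h\|_y\le6\vartheta+X_u+X_v$, so $\E\|h\|_y\le D$. By Cauchy--Schwarz, $\nabla^2R(y)^{-1}\succeq hh\T/\|h\|_y^2$. By Jensen's inequality, then, $\E[\nabla^2R(y)^{-1}]\succeq hh\T/D^2$. Substituting in \eqref{eq:W} gives $A\T hh\T A\preceq\kappa D^2W$, and so $\|A\T h\|\le\sqrt{1.5\kappa}\,D$. The smaller of the two bounds proves the lemma.
\end{proof}

To control the change in the potential, we absorb the Gaussian step into the Gaussian perturbation.

\begin{lemma}\label{lem:stab}
Let $T\ge16$ and let $A$ be balanced at $\lambda$. Put $r=\sqrt{1-\sigma^2}$ and $\tilde x=\E\nabla R^*(\lambda+rAg)$. For every random variable $\chi\in[-1,1]$, which may depend on $g$,
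\[
\E\,\Phi(\lambda-\sigma\chi Ag)\le\Phi(\lambda)-\sigma\,\E[\chi Ag]\cdot\tilde x+2\vartheta\sigma^2 .
\]
Moreover $\Gamma_\lambda(\tilde x)\le2.5\vartheta$. If $|\ell\cdot y|\le H$ on $\cS$, then $|\ell\cdot(\E\nabla R^*(\lambda+Ag)-\tilde x)|\le H\sqrt d\,\sigma^2$.
\end{lemma}

\begin{proof}
First, $A$ nearly attains $\Phi(\lambda)$. Every positive definite covariance equals $AP^2A\T$ for some $P\succ0$. By convexity of $R^*$ and \eqref{eq:W},
\[
\Phi(\lambda,AP)-\Phi(\lambda,A)\ge\kappa\Tr\big((P-I)W\big)-\kappa\log\det P .
\]
The right side is smallest at $P=W^{-1}$. There it equals $\kappa(d-\Tr W+\log\det W)$, which is at least $-\kappa\|W-I\|_F^2$ because $W\succeq\frac12I$. So $\Phi(\lambda,A)\le\Phi(\lambda)+\vartheta/T^2$.

Let $F(t)=\E R^*(\lambda+tAg)$. This function is convex, and $F'(1)\le1.5\vartheta$ by \eqref{eq:trace}. With $g'$ an independent copy of $g$, define
\[
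f(a)=\E R^*(\lambda+Aa+rAg')-Aa\cdot\tilde x-F(r).
\]
Then $f$ is convex, $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$. It follows that $f(-\sigma\chi g)\le f(\sigma g)+f(-\sigma g)$. Since $\pm\sigma g+rg'$ is standard Gaussian, $\E f(\pm\sigma g)=F(1)-F(r)$. Bounding $\Phi(\cdot)$ by $\Phi(\cdot,rA)$, we get
\begin{align*}
\E\,\Phi(\lambda-\sigma\chi Ag)+\sigma\,\E[\chi Ag]\cdot\tilde x
&\le2\big(F(1)-F(r)\big)+F(r)-\kappa\log|\det A|+\vartheta\log(1/r)\\
&\le\Phi(\lambda,A)+1.5\vartheta(1-r)+\vartheta\log(1/r).
\end{align*}
As $\sigma\le\frac12$, we have $1-r\le\log(1/r)\le\frac23\sigma^2$. Also $T^{-2}\le\sigma^2/3$. This proves the first claim.

For the second, apply \eqref{eq:semi} at $\nabla R^*(\lambda+rAg)$ and take expectations. For all $v\in\cS$ this gives $\lambda\cdot(v-\tilde x)\le\vartheta+rF'(r)\le2.5\vartheta$.

For the third, the KL divergence of $\mathcal N(0,r^2I)$ from $\mathcal N(0,I)$ is $\frac d2(-\sigma^2-\log(1-\sigma^2))\le d\sigma^4/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt d\,\sigma^2/2$.
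\end{proof}

It remains to bound the bias of the estimator.

\begin{lemma}\label{lem:bias}
For every $h\in\R^d$, we have $|(\E_t\hat\ell_t-\ell_t)\cdot h|\le\kappa^{-1}\|A_t\T h\|\,(\tau\E_tb_t+4H/T)$.
\end{lemma}

\begin{proof}
Given $\lambda_t$ and $A_t$, the vectors $g_t$ and $y_t$ determine each other. Let $m=\E_t[o_t\mid y_t]-\ell_t\cdot y_t$ and $p=\E_t[(\ell_t\cdot y_t)g_t]$. Testing against unit vectors shows $\|p\|\le H$. By \eqref{eq:W}, $p=\kappa WA_t^{-1}\ell_t$. Therefore
\[
\E_t\hat\ell_t-\ell_t=\kappa^{-1}A_t\big((I-W^{-1})p+\E_t[mg_t]\big),
\]
and $\|(I-W^{-1})p\|\le2H/T$. By \eqref{eq:feedback}, $|m|\le2H$ and $\E_t|m|\le\E_tb_t$. For a unit vector $v$, the variable $Z=v\cdot g_t$ is standard Gaussian, so
\[
|\E_t[mZ]|\le\tau\,\E_tb_t+2H\,\E\big[|Z|\,\mathbb I\{|Z|>\tau\}\big]\le\tau\,\E_tb_t+2H/T .\qedhere
\]
\end{proof}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

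The inequality $X_u\ge0$ is \eqref{eq:semi}. Let $r=\|u-y\|_y$ and $y'=(u+y)/2$. By \eqref{eq:mono},
\[
(\nabla R(y')-\mu)\cdot(u-y)\ge\frac{r^2}{2+r}\ge r-2 .
\]
By \eqref{eq:semi} at $y'$, we have $\nabla R(y')\cdot(u-y)\le2\vartheta$. Hence $r\le2+\vartheta+X_u\le3\vartheta+X_u$.

For (ii), \eqref{eq:semi} gives $\frac{d}{dt}R^*(t\mu)=\mu\cdot\nabla R^*(t\mu)\ge\mu\cdot u-\vartheta/t$. Integrate from $\zeta$ to $1$. \qed

\subsection{The Undistorted Term of Theorem~\ref{thm:lower}}\label{app:nodist}

The $d\sqrt T$ rate on a ball that is not centered at the origin is due to \citet{shamir}. We include a proof in the present normalization.

\begin{lemma}\label{lem:nodist}
For $H=1$ and $d,T\ge2$, there is an ellipsoid on which every learner has worst-case expected regret $\Omega(\min\{T,d\sqrt{T/\log T}\})$, with $\epsilon_t=0$ and $\hat z_t=y_t$.
\end{lemma}

An ellipsoid has a $\vartheta$-self-concordant barrier for every $\vartheta\ge1$, so the lemma applies in Theorem~\ref{thm:lower}.

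\begin{proof}
Let $m=d-1$. The ellipsoid consists of the points $y=(\frac38+\frac{x_0}8,\frac{x'}{2\sqrt m})$ with $\|(x_0,x')\|\le1$. Set $v=1/(2\log(16T))$ and $\Delta=\min\{1,\frac m8\sqrt{v/T}\}$. Draw $s$ uniformly from $\{\pm1\}^m$. Let $\ell_t=(\xi_t,-\Delta s)$, where the $\xi_t$ are independent $\mathcal N(0,v)$ variables clipped to $[-1,1]$. With $\bar x=\frac1T\sum_tx_t'$, comparison with $x'=s/\sqrt m$ gives
\[
\E[\Reg]\ge\frac{\Delta T}2\Big(1-\frac{\E[s\cdot\bar x]}{\sqrt m}\Big).
\]

Consider first the game without clipping, where the learner plays the center after any history that is impossible with clipping. Let $a_i=\frac1T\E\sum_tx_{t,i}^2$, so that $\sum_{i=1}^m a_i\le1$. Let $P_i^\pm$ be the law of the interaction given $s_i=\pm1$, and let $D_i$ be the total variation distance between these two laws. Flipping $s_i$ shifts observation $t$ by $\Delta|x_{t,i}|/\sqrt m$, and that observation has variance at least $v/16$. The chain rule, convexity of the KL divergence and Pinsker's inequality give $D_i^2\le4\Delta^2Ta_i/(mv)$. Hence $\sum_iD_i\le2\Delta\sqrt{T/v}\le m/4$. By Cauchy--Schwarz,
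\[
\E[s_i\bar x_i]=\tfrac12\int\bar x_i\,(dP_i^+-dP_i^-)\le\sqrt{a_iD_i},
\qquad\text{so}\qquad \E[s\cdot\bar x]\le\sqrt m/2 .
\]
Clipping changes the run with probability at most $2Te^{-1/(2v)}=1/8$. It therefore changes $\E[s\cdot\bar x]/\sqrt m$ by at most $1/4$, and $\E[\Reg]\ge\Delta T/8$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mis}}

Take $n,\theta,M,w$ as in Section~\ref{sec:lower}. The assumption on $d$ gives $\theta<1/6$. Use the set $\cK_w$ with the barrier $R_w$, and put
\[
\Delta=\min\{1,\delta M/\theta\},\qquad \ell=-\Delta w/M,\qquad f(x)=(\ell\cdot x)\,\mathbb I\{|w\cdot x|>\theta\}.
\]
Then $|\ell\cdot x|\le\Delta\le1$ and $|f(x)-\ell\cdot x|\le\delta$ on $\cK_w$. Until $w$ is exposed, the run agrees with the run on $\cK_0$ with $f=0$. By \eqref{eq:expose}, the learner's expected total loss is at least $-\Delta T/12$. Since $f((M/6)w)=-\Delta/6$, the expected regret is at least $\Delta T/12$.

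For the upper bound, \eqref{eq:feedback} holds with $H=2$, $o_t=f(y_t)$ and $b_t=\delta$. So the proof of Theorem~\ref{thm:upper} applies with $B=\delta^2T$. Comparing with $f$ in place of $\ell$ adds at most $\delta T$. \qed

\subsection{Proof of Proposition~\ref{prop:ineff}}\label{app:ineff}

We may assume $B\ge H^2$. Set $\alpha=\sqrt{B/(dT)}$, $\eta=H^{-1}\sqrt{\log(3T)/T}$ and $\gamma=2dH\eta$. The claim is trivial unless $\alpha\le H$ and $\gamma\le\frac12$.

Let $\mathcal Y\subset\cS$ be an $(H/T)$-net in $\ell_1$ of size at most $(3T)^d$, and work in its span. By the theorem of \citet{kw}, there is a distribution $\nu$ on $\mathcal Y$ whose second moment matrix $M_\nu$ satisfies $y\T M_\nu^{-1}y\le d$ for all $y\in\mathcal Y$. Sample $y_t$ from $(1-\gamma)p_t+\gamma\nu$, and let $M_t=\E_t[y_ty_t\T]$. Here $p_t$ is given by exponential weights with rate $\eta$ on the losses
\[
\tilde\ell_t(y)=o_t\,y\T M_t^{-1}y_t-\alpha\,y\T M_t^{-1}y .
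\]
Since $y\T M_t^{-1}y\le d/\gamma$, we have $|\tilde\ell_t|\le1/\eta$. The standard bound for exponential weights gives, for $u\in\mathcal Y$,
\[
\sum_t\big(p_t\cdot\tilde\ell_t-\tilde\ell_t(u)\big)\le\frac{d\log(3T)}\eta+\eta\sum_tp_t\cdot\tilde\ell_t^{\,2}.
\]
Let $v_t=\E_tb_t^2$. By \eqref{eq:feedback} and Cauchy--Schwarz,
\[
\big|\E_t[o_t\,y\T M_t^{-1}y_t]-\ell_t\cdot y\big|\le\sqrt{v_t\,y\T M_t^{-1}y}\le\alpha\,y\T M_t^{-1}y+\frac{v_t}{4\alpha}.
\]
Also $\sum_yp_t(y)\,y\T M_t^{-1}y\le2d$. It follows that
\[
\E_t\tilde\ell_t(u)\le\ell_t\cdot u+\frac{v_t}{4\alpha},\qquad
\E_t[p_t\cdot\tilde\ell_t]\ge\sum_yp_t(y)\,\ell_t\cdot y-4\alpha d-\frac{v_t}{4\alpha},
\]
\[
\eta\,\E_t[p_t\cdot\tilde\ell_t^{\,2}]\le4\eta dH^2+4\eta\alpha^2d^2/\gamma\le4\eta dH^2+2\alpha d .
\]
Exploration, the distortion of the learner's own loss, and the net add at most $2\gamma HT+\sqrt{BT}+H$. Altogether,
\[
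\E[\Reg]\le\frac{d\log(3T)}\eta+4\eta dH^2T+6\alpha dT+\frac B{2\alpha}+2\gamma HT+\sqrt{BT}+H ,
\]
which is the claimed bound. \qed

\section{Efficient Implementation}\label{app:impl}

Only the search for a balanced matrix in Algorithm~\ref{alg} needs justification.

\begin{lemma}
Given $\lambda$ with $\|\lambda\|\le L$, one can find a matrix balanced at $\lambda$ with probability at least $1-T^{-2}$, using $\mathrm{poly}(d,\vartheta,T)$ operations and calls to $\nabla R^*$.
\end{lemma}

\begin{proof}
We run gradient descent on $\phi(A)=\Phi(\lambda,A)-R^*(0)-\lambda\cdot x^\circ$, starting from $A=I$. By \eqref{eq:sandwich}, $\phi(I)\le4\vartheta(L+\sqrt d)$. By \eqref{eq:coercive}, there is then a polynomial $K$ in $d,\vartheta,T$ such that $\|A\|\le K$ and $|\phi(A)|\le K$ whenever $\phi(A)\le\phi(I)$.

Fix such an $A$, and consider the function $E\mapsto\phi(A(I+E))$ on matrices with $\|E\|_F\le\frac12$. By \eqref{eq:dikin} and \eqref{eq:round}, $\nabla^2R^*\preceq16\vartheta^2I$. So the second derivative of this function in any direction of unit Frobenius norm is at most $K'=16\vartheta^2K^2+4\kappa$. Its gradient at $0$ is
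\[
\kappa(W-I)=\E\big[A\T(y-x^\circ)g\T\big]-\kappa I,\qquad y=\nabla R^*(\lambda+Ag).
\]
The matrix inside the expectation has expected squared Frobenius norm at most $16\vartheta^2K^2d$. Let $a=\kappa/(4T)$. By Chebyshev's inequality, polynomially many samples give an estimate $D$ of the gradient with Frobenius error at most $a$, except with any prescribed inverse-polynomial probability.

If $\|D\|_F\le3a$, then $A$ is balanced and we stop. Otherwise we replace $A$ by $A(I+E)$, where $E=-(a/K')D/\|D\|_F$. This lowers $\phi$ by at least $2a^2/K'-a^2/(2K')\ge a^2/K'$. When all estimates are accurate, the procedure therefore stops after at most $2KK'/a^2$ updates. We stop after that many updates in any case, and take a union bound over the estimates.
\end{proof}

Compare the implemented algorithm with an ideal run in which any unbalanced output is replaced by a balanced matrix. The two runs agree with probability at least $1-1/T$, so their expected regrets differ by at most $2H$. Theorem~\ref{thm:alg} applies to the ideal run. This completes the proof of Theorem~\ref{thm:upper}.

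\end{document}
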